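# Approximation Thresholds for White Functionals of Higher Order

Claude

*Autonomous unpublished manuscript*

## Abstract

White functionals are features of a time series with little autocorrelation, selected among its first $p$ kernel principal directions. We determine how well they can be computed from the autocovariance matrices when $L$ lags are controlled and both $p$ and $L$ are part of the input. If some functional has $L$ vanishing autocorrelations, a polynomial-time algorithm finds one whose $L$ squared autocorrelations sum to at most $2$, and any smaller constant is NP-hard to guarantee. Without that assumption, the triangularly weighted sum, lag zero included, can be minimized within a factor $3$, and any smaller constant factor is NP-hard. We also obtain the exact worst-case gap of the semidefinite relaxation for every $p$, and show that the Euclidean norm of the autocorrelations is a critical case among $\ell_q$ norms. The hardness results hold for bounded autoregressive processes of order one.

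## 1 Introduction

Monitoring a high-dimensional dynamical system becomes much simpler once it is summarized by a scalar signal that resembles white noise. Cuturi, Vert and d'Aspremont [1] construct such signals in a reproducing kernel Hilbert space (rkHs). They keep the span $\mathcal H_p$ of the first $p$ principal directions, which guarantees a large variance, and look there for a functional with a small autocorrelation at lag one. That problem can be solved exactly with the S-lemma. They also point out that their definition extends to higher orders.

The extension matters, since a signal with no correlation at lag one can be perfectly correlated at lag two. The classical measure of whiteness over $L$ lags is the portmanteau statistic [2], the sum $Q_L$ of the first $L$ squared autocorrelations. Its minimization has been studied for mean-reverting portfolios, through semidefinite relaxations [3, 4] and local methods [5]. The relaxation is exact for two quadratic forms on a sphere in dimension at least three [6]. For many lags, we know of no constant guarantee and no hardness of approximation result for this problem.

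Our contribution is to find how far the extension can go. Suppose that $\mathcal H_p$ contains a functional with $Q_L=0$. Although $Q_L$ can be as large as $L$, we show that $Q_L\le2$ can always be reached in polynomial time, and that reaching $2-\delta$ is NP-hard for every fixed $\delta>0$. The threshold is exactly $1$ if some functional has $2L$ vanishing autocorrelations. For a weighted statistic no such assumption is needed, and the optimal approximation factor is $3$.

The picture changes on either side of the Euclidean norm, again assuming that a functional with $Q_L=0$ exists. For fixed $2<q<\infty$, the $\ell_q$ norm of the autocorrelations can be brought below any $\varepsilon$ in randomized time $\exp(O(\varepsilon^{-2q/(q-2)}))$ times a polynomial. This exponent does not involve $L$ or $p$, and it is optimal under randomized Gap-ETH. For $1\le q<2$, it is NP-hard to improve on the bound $O(L^{1/q-1/2})$ by any fixed power of $L$.

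Section 2 defines the criteria. Section 3 proves an inequality for autocovariance matrices and uses it to round the relaxation. Section 4 builds processes on which this rounding cannot be improved. Other norms are treated in Section 5, and earlier work is discussed in Section 6.

## 2 Criteria for whiteness of higher order

Let $Z$ be a stationary process and $\phi_t$ its centered feature vector in the rkHs of a bounded kernel. Write $D_k=\mathbb E[\phi_t\otimes\phi_{t+k}]$ and $C=D_0$. As in [1], $\mathcal H_p$ is spanned by the first $p$ eigenfunctions of $C$, whose eigenvalues are assumed positive. The process is called ARH(1) if $\phi_{t+1}=\rho\phi_t+\varepsilon_t$ for a compact operator $\rho$ and i.i.d. centered innovations. Functionals in $\mathcal H_p$ are always taken to be nonzero.

**Definition 1 (White functional of order $L$).** *For $\alpha\in\mathcal H_p$, let $\gamma_k(\alpha)=\langle\alpha,D_k\alpha\rangle/\langle\alpha,C\alpha\rangle$. The functional $\alpha$ is white of order $L$ if $\gamma_1(\alpha)=\dots=\gamma_L(\alpha)=0$.*

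**Definition 2 (Portmanteau criteria).** *With $w_k=1-|k|/(L+1)$, set*
$$Q_L(\alpha)=\sum_{k=1}^L\gamma_k(\alpha)^2,\qquad W_L(\alpha)=\sum_{|k|\le L}w_k\,\gamma_{|k|}(\alpha)^2,\qquad \Lambda_q(\alpha)=\big\|(\gamma_k(\alpha))_{k=1}^L\big\|_q .$$

The weights are those of [7], up to normalization. We have $W_L\ge1$, with equality exactly for white functionals of order $L$.

An algorithm receives the symmetric matrices $G_0,\dots,G_L$ of the quadratic forms $\langle\alpha,D_k\alpha\rangle$ in some basis of $\mathcal H_p$, with rational entries. Put $A_k=G_0^{-1/2}G_kG_0^{-1/2}$ and identify functionals with vectors $x\in\mathbb R^p$, so that $\gamma_k(x)=x^TA_kx/|x|^2$. Our algorithms use only the following properties:
$$A_0=I,\qquad A_k=A_k^T,\qquad [A_{|i-j|}]_{0\le i,j\le L}\succeq0. \tag{1}$$
The block matrix is positive because it is the average of the covariance matrices of $L+1$ consecutive observations, read forwards and backwards. Property (1) implies $\|A_k\|\le1$. It also holds for the empirical operators $\frac1{n-1}\sum_i\phi_i\otimes\phi_{i+k}$ of [1], with or without a ridge term added at lag zero.

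The semidefinite relaxation replaces $xx^T/|x|^2$ by a *density matrix*, that is, a matrix $X\succeq0$ of trace one. It replaces $\gamma_k$ by $t_k=\operatorname{tr}(A_kX)$. We write $W_L^{\rm sdp}$ for the minimum of $\sum_{|k|\le L}w_kt_{|k|}^2$ over density matrices. We call the relaxation *white of order $L$* if some $X$ has $t_1=\dots=t_L=0$. This is the case whenever $\mathcal H_p$ contains a white functional of order $L$.

Convex programs and matrix square roots are computed numerically. The algorithms below have inverse-polynomial slack, so polynomially many bits suffice.

## 3 Rounding the semidefinite relaxation

### 3.1 An inequality for autocovariance matrices

For general quadratic forms, the fluctuations created by rounding add up over the $L$ forms. Property (1) prevents this.

**Lemma 3.** *Let $X$ be a density matrix, $B_k=X^{1/2}A_kX^{1/2}$ and $T=[t_{|i-j|}]_{0\le i,j\le L}$. Then, for every $0\le i\le L$,*
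$$\sum_{j=0}^L\|B_{|i-j|}\|_F^2\le\|T\|\le1+2\sum_{k=1}^L|t_k|, \tag{2}$$
*and*
$$\sum_{|k|\le L}w_k\|B_{|k|}\|_F^2\le\sum_{|k|\le L}w_kt_{|k|}^2. \tag{3}$$

*Proof.* By (1), the block matrix $B=[B_{|i-j|}]$ is positive semidefinite. We first show that $B\preceq T\otimes I$, which is an instance of the reduction criterion of quantum information [8].

Write the entries of $B$ as $B_{|i-j|}(a,b)=\langle e_{ia},e_{jb}\rangle$ for some vectors $e_{ia}$. Since the blocks are symmetric, this entry also equals $\langle e_{ib},e_{ja}\rangle$. Given $v=(v_{ia})$, put $y_{ab}=\sum_iv_{ia}e_{ib}$. Then
$$v^TBv=\sum_{a,b}\langle y_{ab},y_{ba}\rangle\le\sum_{a,b}|y_{ab}|^2=v^T(T\otimes I)v .$$

It follows that $B^2\preceq\|T\|B$. Taking the trace of the $i$th diagonal block, with $\operatorname{tr}B_0=1$, gives the first inequality of (2). The second bounds $\|T\|$ by its row sums. Finally,
$$\operatorname{tr}B^2\le\operatorname{tr}\big(B(T\otimes I)\big)=\operatorname{tr}T^2,$$
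and dividing by $L+1$ gives (3). □

### 3.2 Guarantees for the portmanteau criteria

**Theorem 4.** *For every input satisfying (1), the following hold, with minima taken over $\mathcal H_p$.*

1. *$\min W_L\le\frac{3p}{p+2}\,W_L^{\rm sdp}$.*
2. *If the relaxation is white of order $L$, then $\min Q_L\le\frac{2(p-1)}{p+2}$.*
3. *If $2L$ lags are given and the relaxation is white of order $2L$, then $\min Q_L\le\frac{p-1}{p+2}$.*

*In these three cases a deterministic polynomial-time algorithm returns a functional with, respectively, $W_L\le3\min W_L$, $Q_L\le2$ and $Q_L\le1$.*

*Proof.* Let $X$ solve the relaxation and let $x\sim N(0,X)$. Since $B_0=X$ and $\|X\|_F^2\ge1/p$,
$$\mathbb E(x^TA_kx)^2=t_k^2+2\|B_k\|_F^2,\qquad \mathbb E|x|^4=1+2\|X\|_F^2\ge\frac{p+2}{p}.$$
Let $N(x)$ be $|x|^4$ times the criterion under consideration. It is a quartic polynomial.

In case 1, inequality (3) gives $\mathbb EN\le3W_L^{\rm sdp}$. In case 2, inequality (2) with $i=0$ gives
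$$\mathbb EN\le2(1-\|X\|_F^2)\le2(p-1)/p.$$
In case 3, apply (2) with $2L$ lags and $i=L$. This gives $\|X\|_F^2+2\sum_{k=1}^L\|B_k\|_F^2\le1$, and so $\mathbb EN\le(p-1)/p$. Some nonzero $x$ has $N(x)/|x|^4\le\mathbb EN/\mathbb E|x|^4$, which proves the three bounds.

These bounds lie at least $3/(p+2)$ below the guarantees claimed for the algorithm. By Lemma 3, solving the relaxation to a small multiple of $1/p$ increases them by at most $1/(p+2)$. In cases 2 and 3 this accuracy refers to $\sum_k|t_k|$. Set
$$c=\frac{\mathbb EN}{\mathbb E|x|^4}+\frac1{p+2},$$
so that $\mathbb E[N(x)-c|x|^4]\le-1/(p+2)$.

Write $x=X^{1/2}g$. The expectation is unchanged if the coordinates of $g$ take the values $-\sqrt3,0,\sqrt3$ independently with probabilities $\frac16,\frac23,\frac16$, because this law has the same first four moments as the Gaussian. Conditional expectations of a quartic can be computed in polynomial time. We can therefore fix the coordinates one at a time without increasing the conditional expectation. The resulting vector satisfies $N(x)<c|x|^4$, and in particular is nonzero. □

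The procedure can be summarized as follows.

- **Input**: the matrices $G_k$ and a criterion.
- **Output**: a functional in $\mathcal H_p$ meeting the guarantee of Theorem 4.
- **Algorithm**:
  - Form the matrices $A_k$ and solve the relaxation to obtain $X$.
  - Choose $g\in\{0,\pm\sqrt3\}^p$ by conditional expectations.
  - Return the functional with coordinates $G_0^{-1/2}X^{1/2}g$.

## 4 Processes on which the rounding cannot be improved

### 4.1 From subspaces to processes

Our examples are specified by a subspace $E\subset\mathbb R^M$ of dimension $p$ and by $M$ sequences $c^j=(c^j_0,\dots,c^j_L)$ with $c_0^j=1$. Functionals are the vectors $u\in E$, and
$$\gamma_k(u)=\frac1{|u|^2}\sum_{j=1}^Mu_j^2\,c_k^j. \tag{4}$$
If the columns of $U$ form a basis of $E$, the input matrices are $G_k=U^T\operatorname{diag}(c_k^1,\dots,c_k^M)U$.

We call the sequences *balanced* if $\sum_jc_k^j=0$ for $1\le k\le L$. In that case every vector of $E\cap\{\pm1\}^M$ is white of order $L$. We call them *positive* if all their Toeplitz matrices are positive definite.

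**Lemma 5.** *If the sequences are positive, then (4) describes the space $\mathcal H_p$ of a bounded, finite-dimensional ARH(1) process with the linear kernel. The first $p$ eigenvalues of $C$ equal $1$, and the sum of the others can be made arbitrarily small.*

*Proof.* The Yule–Walker equations give a causal AR($L$) process $Y^j$ with autocovariances $c_0^j,\dots,c_L^j$ [9, Section 8.1]. Drive these $M$ processes by independent random signs, suitably scaled. They are then independent and bounded.

The state $(Y_t,\dots,Y_{t-L+1})\in\mathbb R^{ML}$ satisfies a first-order recursion with i.i.d. innovations and has a nonsingular covariance. Let $u_1,\dots,u_p$ be an orthonormal basis of $E$. The variables $\langle u_i,Y_t\rangle$ are uncorrelated and have unit variance. Complete them by Gram–Schmidt to a system of uncorrelated linear coordinates of the state, and scale the added coordinates to have very small variance. Take these coordinates as $Z_t$. □

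The link with whiteness is provided by the kurtosis $\kappa(u)=M\sum_ju_j^4/|u|^4$.

**Lemma 6.** *Let $M\ge2$, $L=2M-1$ and $\omega_j=(2j-1)\pi/(2M)$. The sequences $c_k^j=\cos k\omega_j$ are balanced, and*
$$W_L(u)=\kappa(u),\qquad Q_L(u)=\kappa(u)-1,\qquad Q_{M-1}(u)=\tfrac12(\kappa(u)-1). \tag{5}$$
*For rational $0<\eta<1$, one can compute in polynomial time rational sequences that are balanced and positive, and for which (5) holds for all $u$ with error at most $4L\eta$.*

*Proof.* The $2M$ numbers $e^{\pm i\omega_j}$ are a rotation of the $2M$th roots of unity, which gives balance. With $\nu_j=u_j^2/|u|^2$, Parseval's identity gives
$$\sum_{k=0}^{2M-1}\gamma_k^2=2M\cdot2\sum_j(\nu_j/2)^2=\kappa(u).$$
Moreover $\gamma_{2M-k}=-\gamma_k$, so that $\gamma_M=0$, and $w_k+w_{2M-k}=1$. This proves (5).

For $k\ge1$, approximate $(1-\eta)\cos k\omega_j$ by a rational number within $\eta/(4L)$, and then subtract the average over $j$. The new sequences are balanced, and each entry is within $\eta/(2L)$ of its target. Their Toeplitz matrices are therefore within $\eta/2$ in norm of matrices that dominate $\eta I$, so they are positive definite. Each $\gamma_k$ changes by at most $2\eta$, and each $\gamma_k^2$ by at most $4\eta$. □

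### 4.2 The exact gap of the relaxation

**Theorem 7.** *For every $p$ there are an integer $M\ge2$, a stationary periodic system and a kernel of rank $p$ with the following property. The relaxation is white of order $L=2M-1$, while every $\alpha\in\mathcal H_p$ satisfies*
$$W_L(\alpha)=\frac{3p}{p+2},\qquad Q_L(\alpha)=\frac{2(p-1)}{p+2},\qquad Q_{M-1}(\alpha)=\frac{p-1}{p+2}.$$
*Hence all three bounds of Theorem 4 are attained for every $p$.*

*Proof.* By [10] there are unit vectors $y_1,\dots,y_M\in\mathbb R^p$, with $M\ge2$, whose average integrates every polynomial of degree at most four exactly over the sphere. Let
$$E=\{(\langle a,y_j\rangle)_{j\le M}:a\in\mathbb R^p\}.$$
A coordinate on the sphere has second moment $1/p$ and fourth moment $3/(p(p+2))$. Thus $\kappa=3p/(p+2)$ throughout $E\setminus\{0\}$, and the orthogonal projector onto $E$ has constant diagonal $p/M$.

Let $Z_{t+1}=Z_t+1$ modulo $4M$, with $Z_0$ uniform, and put $f_u(z)=\sqrt2\sum_ju_j\cos(\omega_jz)$. These functions are centered, and
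$$\mathbb E f_u(Z_0)f_u(Z_k)=\sum_ju_j^2\cos k\omega_j.$$
Take the kernel $\sum_if_{u_i}(z)f_{u_i}(z')$, where $(u_i)$ is an orthonormal basis of $E$. The three values follow from (5). Finally, $X=I/p$ gives $t_k=M^{-1}\sum_j\cos k\omega_j=0$ for $1\le k\le L$. □

### 4.3 Hardness of approximation

Theorem 7 concerns one relaxation. To rule out all polynomial-time algorithms we use Smooth Label Cover. An instance consists of a regular graph on a vertex set $V$ and, for each edge $e=(v,w)$, two maps $\pi_{ev},\pi_{ew}:[n]\to[n']$. A labeling $\ell:V\to[n]$ satisfies $e$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$.

We need the following result of [11], in the form given in [12, Theorem 2.1]. For all $\zeta,\chi>0$ there are constants $n,n'$ and $d$, with $d$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances with three further properties:

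- every fiber of every $\pi_{ev}$ has at most $d$ elements;
- for each $v$ and $i\ne i'$, at most a fraction $\chi$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;
- every vertex set of density $\vartheta$ contains at least a fraction $\vartheta^2/2$ of the edges.

The subspace and the decoding step in the next proof come from [11, 12]. We apply them to bound the fourth moment from below.

**Lemma 8.** *For every $0<\delta\le1$ it is NP-hard, given a rational subspace $E\subset\mathbb R^M$, to distinguish the case where $E$ contains a vector of $\{\pm1\}^M$ from the case where $\kappa(u)>3-\delta$ for all nonzero $u\in E$.*

*Proof.* Index the coordinates by $(v,s)\in V\times\{\pm1\}^n$. Let $E$ consist of the vectors $u(v,s)=\langle a_v,s\rangle$, where the $a_v\in\mathbb R^n$ satisfy
$$\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}a_w(i)\qquad\text{for all }e=(v,w),\ j\in[n']. \tag{6}$$
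If $\ell$ satisfies every edge, taking $a_v$ to be the $\ell(v)$th basis vector gives a sign vector in $E$.

For the converse, fix
$$K=\frac{72}\delta,\qquad \beta^2=\frac\delta8,\qquad \vartheta_0=\frac{\delta}{4K^2},\qquad \zeta=\frac{\vartheta_0^2}4\Big(\frac{\beta^2}{4K}\Big)^2.$$
This determines $d$. Then set $J=16d^2K/\beta^2$ and $\chi=\vartheta_0^2/(4J^2)$. Suppose that $u\in E$ has mean square one and $\kappa(u)\le3-\delta$. We construct a labeling that satisfies a fraction $\zeta$ of the edges.

Put $h_v=|a_v|^2$, and let $\mathbb E$ denote the average over $v$. Then $\mathbb Eh_v=1$ and
$$\kappa(u)=\mathbb E\big[3h_v^2-2\|a_v\|_4^4\big].$$
The bracket is at least $h_v^2$. Hence $\mathbb Eh_v^2\le3$ and $\mathbb E[h_v1_{h_v\le K}]\ge1-3/K$.

Let $V_0=\{v:h_v\le K,\ \|a_v\|_\infty\ge\beta\}$, and let $\vartheta$ be its density. Discard the vertices with $h_v>K$. On the others, bound $\|a_v\|_4^4$ by $K^2$ in $V_0$ and by $\beta^2h_v$ outside $V_0$. This gives
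$$3-\delta\ge3(1-3/K)^2-2\beta^2-2K^2\vartheta\ge3-\delta/2-2K^2\vartheta,$$
so $\vartheta\ge\vartheta_0$.

For $v\in V_0$ define
$$I_v=\{i:|a_v(i)|\ge\beta/2\},\qquad J_v=\{i:|a_v(i)|\ge\beta/(4d)\}.$$
These sets are nonempty and have at most $4K/\beta^2$ and $J$ elements respectively. Call an edge $e=(v,w)$ inside $V_0$ clean if $\pi_{ev}$ is injective on $J_v$ and $\pi_{ew}$ is injective on $J_w$. By regularity and the last two properties of the instance, the clean edges make up a fraction at least $\vartheta_0^2/2-\chi J^2=\vartheta_0^2/4$ of all edges.

On a clean edge, choose $i$ with $|a_v(i)|\ge\beta$ and let $j=\pi_{ev}(i)$. The other terms on the left of (6) contribute at most $\beta/4$, so both sides have modulus at least $3\beta/4$. On the right, at most one index lies in $J_w$, and the others contribute at most $\beta/4$. Some index of $I_w$ is therefore mapped to $j$.

Label each $v\in V_0$ independently and uniformly from $I_v$. Every clean edge is satisfied with probability at least $(\beta^2/4K)^2$, so the expected fraction of satisfied edges is at least $\zeta$. □

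**Theorem 9.** *For every $\delta>0$ it is NP-hard to distinguish between the following cases:*

- *$\mathcal H_p$ contains a white functional of order $L$;*
- *every $\alpha\in\mathcal H_p$ has $Q_L(\alpha)\ge2-\delta$ and $W_L(\alpha)\ge3-\delta$.*

*Given $2L$ lags, it is also NP-hard to distinguish the existence of a white functional of order $2L$ from $\min Q_L\ge1-\delta$. Both statements hold for the ARH(1) processes of Lemma 5.*

*Proof.* We may assume $\delta\le1$. Take $E$ from Lemma 8 with parameter $\delta/2$. The case $E=\{0\}$ can be recognized directly. Otherwise use the rational sequences of Lemma 6 with $4L\eta\le\delta/2$. A sign vector in $E$ is white of order $L=2M-1$, and in the other case (5) gives the two lower bounds. For the last claim, use the same instance with $M-1$ in place of $L$. □

The criteria can be evaluated in polynomial time on any proposed functional. Unless P = NP, none of the constants $3$, $2$ and $1$ in the algorithmic part of Theorem 4 can therefore be lowered.

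## 5 Other norms of the autocorrelation sequence

### 5.1 The case $q>2$

Put $\theta=2q/(q-2)$, with $\theta=2$ when $q=\infty$. The randomized Gap-ETH [13, 14] asserts that, for some $\delta_0,c_0>0$, no bounded-error algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta_0m$ clauses.

**Theorem 10.** *Fix $2<q\le\infty$. Suppose that $\mathcal H_p$ contains a white functional of order $L$, and let $0<\varepsilon\le1/2$. A randomized algorithm finds $\alpha$ with $\Lambda_q(\alpha)\le\varepsilon$, with probability at least $2/3$, in time polynomial in the input size multiplied by*
$$\exp\big(O(\varepsilon^{-\theta})\big)\ \text{ if }q<\infty,\qquad \exp\big(O(\varepsilon^{-2}\log(1/\varepsilon))\big)\ \text{ if }q=\infty.$$
*Under randomized Gap-ETH, this factor cannot be replaced by $\exp(o(\varepsilon^{-\theta}))$, even for the ARH(1) processes of Lemma 5.*

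*Proof.* Let $x_*$ be a white unit vector and let $0<\tau\le e^{-2}$. We first look for a solution of the relaxation whose covariance is of order $\tau$ in every direction, and then round it.

*Localization.* Let $\mathcal K=\{(z,X):X\succeq zz^T,\ \operatorname{tr}X=1\}$. For a center $\mu\in\mathbb R^p$ put $R=X-z\mu^T-\mu z^T+\mu\mu^T$, and note that $R\succeq X-zz^T$. Consider the game
$$\min_{(z,X)\in\mathcal K}\ \max_{\Theta,\,s}\ \operatorname{tr}(\Theta R)+\sum_{k=1}^Ls_kt_k ,$$
where $\Theta$ is a density matrix and $s\in[-1,1]^L$. This is a semidefinite program. Compute strategies with duality gap at most $\tau$. If the primal value is at most $2\tau$, stop. We then have
$$Y:=X-zz^T\preceq2\tau I,\qquad\sum_{k=1}^L|t_k|\le2\tau. \tag{7}$$

Otherwise, testing the dual strategy against $(x_*,x_*x_*^T)$ gives $(x_*-\mu)^T\Theta(x_*-\mu)\ge\tau$. Diagonalize $\Theta=\sum_i\lambda_iv_iv_i^T$ and draw the unit vector $v=\sum_i\pm\sqrt{\lambda_i}\,v_i$ with independent signs. The variable $\langle v,x_*-\mu\rangle$ is symmetric, has variance at least $\tau$, and has kurtosis at most $3$. By the Paley–Zygmund inequality it is at least $\sqrt\tau/2$ with probability at least $3/32$.

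Replace $\mu$ by $\mu+\sqrt\tau\,v/2$ and repeat. On the event just described, $|x_*-\mu|^2$ decreases by at least $\tau/4$. Starting from $\mu=0$, we therefore reach (7) within $4/\tau$ updates with probability at least $(3/32)^{4/\tau}$. Longer runs are abandoned.

*Rounding.* Let $x=z+Y^{1/2}g$ with $g$ standard Gaussian, and let $P_k=Y^{1/2}A_kY^{1/2}$. For $0\le k\le L$ put
$$\xi_k=x^TA_kx-t_k=2z^TA_kY^{1/2}g+(g^TP_kg-\operatorname{tr}P_k),\qquad \sigma_k^2=2|Y^{1/2}A_kz|^2+\|P_k\|_F^2 .$$
Expanding $X=zz^T+Y$ gives $\|B_k\|_F^2=(z^TA_kz)^2+\sigma_k^2$. By (2) and (7), $\sum_k\sigma_k^2\le2$. Since $\|A_k\|\le1$, we also have
$$\sigma_k^2\le4\tau|z|^2+2\tau\operatorname{tr}Y\le4\tau,\qquad\|P_k\|\le\min(2\tau,\sigma_k).$$

For $r\ge2$, the standard moment bounds for Gaussian linear and quadratic forms [15] give $(\mathbb E|\xi_k|^r)^{1/r}\le C_1(\sqrt r\,\sigma_k+r\|P_k\|)$, with $C_1$ absolute. Moreover $\sum_k\sigma_k^r\le2(4\tau)^{(r-2)/2}$ and $\sum_k\|P_k\|^r\le2(2\tau)^{r-2}$. Therefore
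$$\big(\mathbb E\|\xi\|_r^r\big)^{1/r}\le\Delta:=C_2\big(\sqrt r\,\tau^{1/2-1/r}+r\,\tau^{1-2/r}\big),$$
with $C_2$ absolute. With probability at least $1/2$ we have $\|\xi\|_r\le2\Delta$. If $\Delta\le1/4$, this implies $|x|^2=1+\xi_0\ge1/2$ and $\Lambda_r(x)\le4\Delta+4\tau$.

For finite $q$, take $r=q$ and let $\tau$ be a small multiple of $\varepsilon^\theta$. For $q=\infty$, take $r=\log(1/\tau)$, so that $\Delta=O(\sqrt{\tau\log(1/\tau)})$, and let $\tau$ be a small multiple of $\varepsilon^2/\log(1/\varepsilon)$. Repeat the whole procedure $\exp(O(1/\tau))$ times and keep the best output.

*Lower bound.* We use a linear encoding of clauses similar to that of [16]. Given a formula with $m$ clauses, introduce a real variable $y_i$ for each Boolean variable, one more variable $y_0$, and two private variables $s,s'$ for each clause. Represent literals by $\pm y_i$. A clause with literals $\ell_1,\ell_2,\ell_3$ contributes six coordinates and one equation:
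$$(\ell_1,\ell_2,\ell_3,y_0,s,s'),\qquad \ell_1+\ell_2+\ell_3=y_0+s+s'.$$
This defines a subspace $E\subset\mathbb R^{6m}$. A satisfying assignment gives a sign vector with $y_0=1$, since the literals of each clause then sum to $-1$, $1$ or $3$.

Conversely, let $u\in E$ have mean square one. Changing its sign if necessary, assume $y_0\ge0$, and declare the $i$th variable true when $y_i>0$. In a violated clause all literals are nonpositive, so
$$|\ell_1|+|\ell_2|+|\ell_3|+|y_0|\le|s|+|s'|.$$
The six moduli cannot all lie in $(2/3,4/3)$, so one coordinate has $|u_j^2-1|\ge5/9$. If $\delta_0m$ clauses are violated, then
$$\kappa(u)-1=\frac1{6m}\sum_j(u_j^2-1)^2\ge\frac{\delta_0}{20}.$$

Apply Lemma 6 with $L=12m-1$ and $4L\eta\le\delta_0/40$. A satisfiable formula yields a white functional. In the other case, Hölder's inequality gives $\Lambda_q\ge L^{-1/\theta}\sqrt{\delta_0/40}$ throughout $\mathcal H_p$. Taking $\varepsilon$ to be about half this value separates the two cases, and $\varepsilon^{-\theta}=O(m)$. □

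### 5.2 The case $q<2$

**Theorem 11.** *Fix $1\le q<2$ and $\delta>0$. If $\mathcal H_p$ contains a white functional of order $L$, a functional with $\Lambda_q\le\sqrt2\,L^{1/q-1/2}$ can be found in polynomial time. It is NP-hard to distinguish the existence of a white functional of order $L$ from $\min\Lambda_q\ge L^{1/q-1/2-\delta}$, even for the ARH(1) processes of Lemma 5.*

*Proof.* The first claim follows from Theorem 4 and Hölder's inequality.

For the second, start from the instances of Theorem 9, with $L_0$ lags and with $Q_{L_0}\ge1$ in the negative case. We spread each autocorrelation over many lags. The trigonometric polynomials
$$f_j(\omega)=\sum_{|k|\le L_0}\Big(1-\frac{|k|}{L_0+1}\Big)c^j_{|k|}e^{ik\omega}$$
are strictly positive because the sequences are positive. Their average is $1$ because the sequences are balanced.

Let $n$ be the least power of $4$ exceeding $(32L_0^3)^{1/\delta}$. The Rudin–Shapiro signs $b_1,\dots,b_n$ are computable in polynomial time and satisfy $|\sum_ab_ae^{ia\omega}|\le\sqrt{2n}$ [17]. Hence
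$$h(\omega)=\frac12+\frac1{4\sqrt n}\sum_{a=1}^nb_a\cos a\omega$$
takes values in $(0,1)$. With $K=2L_0+1$, set
$$\tilde f_j(\omega)=1+(f_j(\omega)-1)\,h(K\omega).$$
These polynomials are strictly positive, have constant term $1$, and average to $1$. Their coefficients thus form rational, balanced and positive sequences with $L=nK+L_0\le4nL_0$ lags. In particular, sign vectors in $E$ remain white.

In the negative case, each nonzero $u\in E$ has a lag $k\le L_0$ with $|\gamma_k(u)|\ge L_0^{-1/2}$. The new autocorrelation at each of the $n$ lags $aK+k$, for $1\le a\le n$, equals
$$\frac{b_a}{8\sqrt n}\Big(1-\frac k{L_0+1}\Big)\gamma_k(u).$$
Since $L\ge n$, we conclude that
$$\Lambda_q(u)\ge\frac{n^{1/q-1/2}}{16L_0^2}\ge\frac{L^{1/q-1/2}}{32L_0^3}\ge L^{1/q-1/2-\delta}.\qquad\square$$

## 6 Relation to earlier work and discussion

The closest earlier work is that of Cuturi and d'Aspremont [3, 4], who introduced semidefinite relaxations of portmanteau minimization. They control the variance through an explicit threshold, whereas we use the truncation to $\mathcal H_p$ of [1]. Gaussian rounding is classical, but general approximate S-lemmas such as [18] lose a factor that grows with the number of quadratic forms. Lemma 3 removes this dependence for autocovariances, and Theorems 7 and 9 show that the resulting constants are optimal. The growth of $L$ is needed for hardness: for a fixed number of lags, the existence of a white functional can be decided in polynomial time [19].

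The subspaces of Lemma 8 were used in [11, 12], and later for matrix norms [20] and for products of linear forms and permanents [21]. In those problems too, a Gaussian moment is the approximation threshold. Here Lemma 6 turns the Gaussian fourth moment into a statement about serial correlation.

The localization step of Theorem 10 is in the spirit of conditioning and reweighting methods for semidefinite hierarchies [22, 23], and its progress measure is that of the perceptron. The ingredient specific to time series is inequality (2). It bounds the total variance of the rounding errors over all lags, which is why $L$ does not appear in the exponent.

For an ARH(1) process, a functional whose Box–Tiao predictability vanishes is white of every order, and the eigenvalue problem of [1] detects such functionals. Theorem 9 shows that, unless P = NP, no tractable criterion detects all white functionals of a given order in this same model. This is so even when $\mathcal H_p$ carries almost all of the variance.

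Our results are worst-case statements about optimization from given autocovariance matrices, and we do not study the sampling error in those matrices. For the maximal autocorrelation, the upper and lower bounds of Theorem 10 differ by a factor $\log(1/\varepsilon)$ in the exponent, and we leave this gap open.
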